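# A Logarithmic Accuracy Law for Slowly Adapting Hold-Based Extremum Seeking on Dynamic Plants Under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When extremum seeking control (ESC) runs over links that hold the last delivered value, a denial-of-service (DoS) attacker can freeze a plant transient and have it demodulated as a gradient. This paper determines the resulting loss of accuracy for clock-driven linear demodulation, without loss detection and with small adaptation gain. Suppose that a fraction $\nu\in(0,1)$ of the samples is attacked, with no prior bound on the outage length. For scalar inputs and dither periods up to $P\ge\lceil 8/\nu\rceil^2$, the best worst-case mean error over unattacked samples has exact order
$$\frac{\ln(1/(1-\nu))}{\ln(P/(1-\nu))}.$$
The upper bound is attained by a multiscale sum of sinusoids. It extends to multivariable smooth plants with exponentially stable equilibria and strongly convex steady-state cost, initialized near equilibrium, under asynchronous unacknowledged losses chosen by an attacker who sees every signal. The lower bound holds for all periodic waveforms with zero-mean demodulator and positive nominal gain, already on first-order plants under synchronous losses. A version of it covers quasi-periodic waveforms. We also give explicit attacks on a single sinusoid. They leave an error that does not vanish as the period grows and, for $\nu=3/4$, reverse the search on a static quadratic map.

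## I. Introduction

Perturbation-based ESC optimizes an unknown plant by correlating its measured cost with a probing signal. For dynamic plants, the classical theory obtains any prescribed accuracy by making the probing slow and small and the adaptation slower still [2], [3]. Over a network, the cost sample that reaches the controller may be old, and so may the input that produced it. A DoS attacker controls both ages, subject to a bound on the fraction of time under attack [4].

Teixeira, Coutinho, Oliveira, and Krstic [1] observed that such an attacker can synchronize with the dither. For scalar static maps, they proposed holding the last delivered values and argued that any attack fraction below one then only slows the search. They left dynamic plants, several inputs, and asynchronous losses as open problems. This paper asks how accurate the hold architecture can be in that setting when the waveforms are chosen as well as possible.

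Related results use information or restrictions that are unavailable here. Labar, Ebenbauer, and Marconi [5] treat periodically interrupted measurements of a static cost, and improve performance by stopping the dither when no measurement arrives. Jbara, Fridman, and Yang [6] handle unknown time-varying delays on static quadratic maps by making the dither slow relative to a known delay bound. Sampled-data schemes wait for the plant to settle before measuring [7], and the sporadic transmissions in [8] are scheduled by the designer. The effect of the dither shape without attacks is studied in [9]. In our problem the controller is fixed first, and the attacker then chooses the time scale of the outages.

The difficulty comes from the plant transient. A link that opens for one sample applies an input step and returns a measurement taken before the plant has responded. Holding that measurement for part of a dither cycle gives the transient a weight that does not decrease when the dither is slowed. Our remedy is to spread the gradient information over many octaves. Each outage then distorts essentially only the octaves near its own length.

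The contributions are as follows.

- We construct a dither with $J$ octaves whose mean error is $\mathcal O(\ln(1/(1-\nu))/J)$, for small amplitude and gain, on the multivariable nonlinear plants of Assumption 1 started near equilibrium. The losses may be asynchronous and spread over several hops. The tuning is independent of the outage lengths, and the guaranteed exponential rate is the attack-free rate multiplied by $1-\nu$ (Theorem 1).

- We prove a matching lower bound for scalar inputs and small gain (Theorem 2 and Corollary 1). As $\delta\to0$, accuracy $\delta$ therefore costs a dither period $(1-\nu)^{-\Theta(1/\delta)}$ in this architecture.

- We compute explicit attacks on sinusoids whose period is a multiple of eight samples (Proposition 1). They show that the mode-by-mode averaging behind [1, Theorem 1] fails when that period is fixed and the gain is small.

Two ingredients come from other fields. Lacunary series of the type used here are the standard examples for the failure of Young integration at the critical exponent [10], [11]. The lower bound uses an averaged form of Young's point-removal argument [10], which for independent losses takes the form of the Margulis–Russo formula [12]. All the estimates we need are proved below.

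Section II states the problem. Sections III and IV prove the upper and lower bounds. Section V treats sinusoidal dithers, Section VI evaluates the formulas, and Section VII concludes.

*Notation:* Intervals of time are intervals of integers. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm and its induced norm, $I_n$ is the identity matrix, and $\delta_{ji}$ is the Kronecker symbol. Throughout, $\nu\in(0,1)$ and $p=1-\nu$. The letter $C$ denotes constants that depend only on the plant, the search box, and the channel depth defined below. Constants $C_*$ may also depend on $\nu$ and the dither. Neither depends on the amplitude, the gain, or the attack, and both may change from line to line.

## II. Problem Formulation

Consider the plant
$$x[k+1]=F(x[k],\theta_a[k]),\qquad y[k]=g(x[k],\theta_a[k]),\tag{1}$$
where $\theta_a[k]\in\mathbb R^n$ and $F,g$ are of class $C^2$. The search takes place in a compact box $\Theta\subset\mathbb R^n$.

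**Assumption 1.** There is a $C^2$ map $x_e$, defined near $\Theta$, such that $F(x_e(\theta),\theta)=x_e(\theta)$. The matrix $\partial_xF(x_e(\theta),\theta)$ has spectral radius less than one for $\theta\in\Theta$. The cost $f(\theta)=g(x_e(\theta),\theta)$ satisfies
$$(\theta-\theta^*)^\top\nabla f(\theta)\ge\mu|\theta-\theta^*|^2,\qquad\theta\in\Theta,\tag{2}$$
for some $\mu>0$ and some $\theta^*$ in the interior of $\Theta$.

The controller sends the vector $\theta[k]$ as one packet. The network delivers
$$\theta_a[k]=\theta[\tau_a(k)],\qquad y_a[k]=y[\tau_s(k)].\tag{3}$$
A *channel* is a nondecreasing map $\tau:\mathbb N_0\to\mathbb N_0$ with $\tau(k)\le k$. It has *depth at most $c$* if, for every $k$, the set $\{\tau(j):j\ge k\}$ contains at most $c$ elements smaller than $k$.

A link that holds its last delivered value has depth at most one. Depth is subadditive under composition, as one sees by separating the cases $\tau_2(j)<k$ and $\tau_2(j)\ge k$ in $\tau_1(\tau_2(j))$. Thus a cascade of $c$ hold links, attacked separately, has depth at most $c$.

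**Assumption 2.** The maps $\tau_a$ and $\tau_s$ are channels of depth at most $c$, where $c\ge1$ is fixed.

Let $\tau=\tau_a\circ\tau_s$. Set $\sigma[k]=1$ if $\tau(k)=k$ and $\sigma[k]=0$ otherwise. For cascades of hold links, $\sigma[k]=0$ means that at least one link is blocked. The number of attacked samples in $[k',k)$ is $X(k',k)=\sum_{j=k'}^{k-1}(1-\sigma[j])$.

The controller is
$$\theta[k]=\hat\theta[k]+aS[k],\qquad \hat\theta[k+1]=\Pi_\Theta\Big(\hat\theta[k]-\frac{\varepsilon}{a}M[k]y_a[k]\Big),\tag{4}$$
where $\hat\theta[0]\in\Theta$, $a,\varepsilon>0$, and $\Pi_\Theta$ is the Euclidean projection. It has no access to $\sigma$, $\tau_a$, or $\tau_s$. Write $\tilde\theta=\hat\theta-\theta^*$. Apart from the projection, the hold loop of [1] is the special case of a scalar static quadratic map, sinusoidal signals, and synchronous hold links.

The usual attack model is the duration bound [1], [4]
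$$X(k',k)\le\eta+\nu(k-k'),\qquad 0\le k'\le k.\tag{5}$$
We also use the weaker condition
$$\limsup_{k\to\infty}X(0,k)/k\le\nu,\tag{6}$$
which permits outages of unbounded length. Under (6), accuracy is measured by the mean error over unattacked samples,
$$\bar e=\limsup_{N\to\infty}\frac{\sum_{k<N}\sigma[k]\,|\tilde\theta[k]|}{\sum_{k<N}\sigma[k]}.\tag{7}$$

## III. Resilient Extremum Seeking Control With a Multiscale Dither

### A. Dither Design

Fix $J\ge1$. For $j=0,\dots,J-1$, let
$$L_j=2^j\lceil 8n/\nu\rceil,\qquad\gamma=\frac{\ln(1/p)}{J},\qquad q=e^{-\gamma},\qquad w_j=\frac{q^j(1-q)}{\nu}.\tag{8}$$
Then $\sum_{j\ge i}w_j=(q^i-p)/\nu$, so the weights sum to one. Let $s_j[k]\in\mathbb R^n$ have components $\sin(2\pi mk/L_j)$, $m=1,3,\dots,2n-1$. Define
$$S[k]=\sum_jL_j^{1/2}s_j[k],\qquad M[k]=2\sum_jw_jL_j^{-1/2}s_j[k].\tag{9}$$
Both signals have period $L_{J-1}$.

For every interval $\mathcal I$ of length $\ell$,
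$$\Big|\sum_{k\in\mathcal I}s_j[k]\Big|\le C\min(\ell,L_j),\qquad\Big\|\sum_{k\in\mathcal I}\big(2s_j[k]s_i[k]^\top-\delta_{ji}I_n\big)\Big\|\le C\min(L_i,L_j).\tag{10}$$
Indeed, interval sums of a sinusoid of frequency $\omega\in(0,1/2]$, in cycles per sample, are at most $1/(2\omega)$ in magnitude. All frequencies in (9) are below $1/4$. For $i\ge j$ and odd $m,m'<2n$, the sum frequency $m/L_j+m'/L_i$ is at least $1/L_j$. The difference frequency $|m2^{i-j}-m'|/L_i$ vanishes only when $i=j$ and $m=m'$. Otherwise its numerator is at least $\max(1,2^{i-j}-2n)\ge2^{i-j}/(4n)$, so the frequency is at least $1/(4nL_j)$. This proves (10).

Introduce
$$\varphi(\ell)=\sum_j\frac{\min(\ell,L_j)}{L_j^{1/2}},\qquad\psi(\ell)=\sum_j\frac{w_j\min(\ell,L_j)}{L_j^{1/2}},\qquad\Lambda(\ell)=\sum_jw_j\min(\ell,L_j),\tag{11}$$
and put $E=\varphi\psi$. The functions in (11) are nondecreasing, subadditive, and bounded by $C_*$. Moreover,
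$$|S[k]-S[k']|\le C\varphi(|k-k'|),\qquad\Big|\sum_{k\in\mathcal I}M[k]\Big|\le C\psi(\ell).\tag{12}$$

The weights are chosen so that, for $\gamma\le1/4$,
$$E(\ell)\le C\gamma\Big(\Lambda(\ell)+\frac p\nu(\ell-1)\Big),\qquad\ell\ge1.\tag{13}$$
To verify this, let $i$ be the number of indices $j$ with $L_j\le\ell$. We have $w_j\le\gamma q^j/\nu$ and $q\sqrt2>1.1$. Summing geometric series on both sides of $i$ gives $\varphi(\ell)\le C\ell^{1/2}$ and $\psi(\ell)\le C\gamma q^i\ell^{1/2}/\nu$. Since $\Lambda(\ell)\ge\ell(q^i-p)/\nu$, it follows that $E(\ell)\le C\gamma(\Lambda(\ell)+p\ell/\nu)$. This proves (13) for $\ell\ge2$. For $\ell=1$, use $E(1)\le C\gamma/(\nu L_0)\le C\gamma$ and $\Lambda(1)=1$.

### B. Average Closed-Loop System

Let $0=k_0<k_1<\cdots$ be the instants at which $\tau$ takes a new value. Put $\mathcal I_m=[k_m,k_{m+1})$, the last interval being infinite if there are finitely many. For $k\in\mathcal I_m$, define
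$$\lambda[k]=\sum_{j:\,L_j>k-k_m}w_j,\qquad\kappa[k]=\lambda[k]+\frac p\nu(1-\sigma[k]).\tag{14}$$
An unattacked sample is always the first point of its interval. Hence $\sigma\le\lambda\le1$ and $\kappa\ge p$.

A dynamic plant remembers earlier inputs. The input applied $d$ samples before the measurement $y_a[k]$ was taken was generated at time
$$\tau^{(d)}(k)=\tau_a\big(\max\{\tau_s(k)-d,0\}\big).$$
The next lemma shows that all these delayed dithers are demodulated with nearly the same scalar gain $\lambda$. Up to a small perturbation, the average system is therefore
$$\hat\theta_{\rm av}[k+1]=\hat\theta_{\rm av}[k]-\varepsilon\lambda[k]\nabla f(\hat\theta_{\rm av}[k]).$$

**Lemma 1.** *Let Assumption 2 hold and let $\gamma\le1/4$. For every $d\ge0$ and every finite interval $\mathcal W\subset\mathbb N_0$,*
$$\Big\|\sum_{k\in\mathcal W}\big(M[k]S[\tau^{(d)}(k)]^\top-\lambda[k]I_n\big)\Big\|\le C(1+d)^2\gamma\sum_{k\in\mathcal W}\kappa[k]+C_*(1+d)^3.\tag{15}$$

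*Proof.* Replacing both channels by the identity after $\mathcal W$ preserves Assumption 2 and changes neither side of (15). We may thus assume that all lengths $\ell_m=k_{m+1}-k_m$ are finite. Set $k_m=\ell_m=0$ for $m<0$.

*Removal of the stored values.* For $m\ge2c$, the numbers $\tau(k_{m-2c})<\dots<\tau(k_m)$ are $2c+1$ values taken by $\tau$ from time $k_{m-2c}$ on. Since $\tau$ has depth at most $2c$, we get $\tau(k_m)\ge k_{m-2c}$. This is trivial for $m<2c$.

The sequence $\tau_s(k_m)$, $m\ge0$, is strictly increasing. Hence $\tau_s(k)-d\ge\tau_s(k_{m-d})$ for $k\in\mathcal I_m$ and $m\ge d$. It follows that, for all $m\ge0$,
$$k_{m-d-2c}\le\tau^{(d)}(k)\le k_m,\qquad k\in\mathcal I_m.$$
On $\mathcal I_m$, the map $\tau^{(d)}$ equals $\tau(k_m)$ as soon as $\tau_s(k)\ge\tau_s(k_m)+d$. It therefore has at most $d+1$ intervals of constancy there. By (12) and subadditivity,
$$\begin{aligned}\Big\|\sum_{k\in\mathcal I_m}M[k]\big(S[\tau^{(d)}(k)]-S[k_m]\big)^\top\Big\|&\le C(1+d)\sum_{i=1}^{d+2c}\psi(\ell_m)\varphi(\ell_{m-i})\\&\le C(1+d)\sum_{i=1}^{d+2c}\big(E(\ell_m)+E(\ell_{m-i})\big).\end{aligned}\tag{16}$$
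The last step uses the monotonicity of $\varphi$ and $\psi$.

*A single hold interval.* Let $Q_{ji}[k]=\sum_{0\le t<k}(2s_j[t]s_i[t]^\top-\delta_{ji}I_n)$. For $\mathcal I=[k,k+\ell)$, set
$$D_{ji}=2\sum_{t\in\mathcal I}s_j[t]s_i[k]^\top-\delta_{ji}\min(\ell,L_j)I_n-\big(Q_{ji}[k+\ell]-Q_{ji}[k]\big).$$
We claim that
$$\|D_{ji}\|\le C\min(\ell,L_j)\min(\ell,L_i)/L_i.$$
If $L_i\le\ell$, each of the three terms of $D_{ji}$ is at most $C\min(\ell,L_j)$ by (10). If $L_i>\ell$, the identity terms cancel and
$$D_{ji}=2\sum_{t\in\mathcal I}s_j[t](s_i[k]-s_i[t])^\top.$$
The partial sums of the first factor are at most $C\min(\ell,L_j)$. The second factor vanishes at $t=k$ and has total variation at most $C\ell/L_i$. Summation by parts proves the claim.

Multiply by $w_j(L_i/L_j)^{1/2}$ and sum over $i,j$. With $Q=\sum_{i,j}w_j(L_i/L_j)^{1/2}Q_{ji}$, we obtain
$$\Big\|\sum_{k\in\mathcal I_m}M[k]S[k_m]^\top-\Lambda(\ell_m)I_n-\big(Q[k_{m+1}]-Q[k_m]\big)\Big\|\le CE(\ell_m).\tag{17}$$

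*Summation.* We have $\sum_{\mathcal I_m}\lambda=\Lambda(\ell_m)$, and $\mathcal I_m$ contains at least $\ell_m-1$ attacked samples. Thus (13) gives $E(\ell_m)\le C\gamma\sum_{\mathcal I_m}\kappa$.

Add (16) and (17) over the intervals $\mathcal I_m\subset\mathcal W$. The increments of $Q$ telescope, and $\|Q\|\le C_*$. Each $E(\ell_m)$ appears with total coefficient at most $C(1+d)^2$. At most $d+2c$ of the intervals that appear are not contained in $\mathcal W$, and for these we use $E\le C_*$. Finally, at most two intervals meet $\mathcal W$ only partly. Each contributes at most $C_*(1+d)$, because $\tau^{(d)}$ has at most $d+1$ pieces there and $S,\psi,\Lambda$ are bounded. ∎

### C. Stability Analysis

For an arbitrary attack, define its current excess over the budget,
$$\eta[k]=\max_{0\le k'\le k}\{X(k',k)-\nu(k-k')\}.$$

**Theorem 1.** *Let Assumption 1 hold and fix $c$. There are $C,r_0>0$ and $\rho\in(0,1)$, independent of $\nu$ and $J$, with the following property. For every $\nu\in(0,1)$ and $J\ge1$ there is $a_0>0$, and for every $a\in(0,a_0)$ there is $\varepsilon_0>0$, such that the loop (1), (3), (4), (9) satisfies*
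$$|\tilde\theta[k]|\le e^{-\varepsilon\mu(k-X(0,k))}|\tilde\theta[0]|+C\gamma\Big(1+\frac{\varepsilon\,\eta[k]}{\nu}\Big),\tag{18}$$
$$|y[k]-f(\theta^*)|\le C\big(|\tilde\theta[k]|^2+\gamma^2+\rho^k\big),\tag{19}$$
$$\sum_{j<k}\sigma[j]\,|\tilde\theta[j]|\le\frac C\varepsilon+C\gamma\Big(k-X(0,k)+\frac p\nu X(0,k)\Big).\tag{20}$$
*These bounds hold for all $k$, all $\varepsilon\in(0,\varepsilon_0)$, all channels satisfying Assumption 2, and all initial conditions with $\hat\theta[0]\in\Theta$ and $|x[0]-x_e(\hat\theta[0])|\le r_0$.*

*In particular, under (5) the error converges at rate $\varepsilon\mu(1-\nu)$ to a ball of radius $C\gamma(1+\varepsilon\eta/\nu)$. Under (6), $\bar e\le C\gamma$.*

The bounds hold for every pair of channels, so the attacker may use all signals in the loop. Stationary ergodic attacks with $\mathbb P\{\sigma[k]=0\}\le\nu$, including Bernoulli attacks, satisfy (6) almost surely.

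*Proof.* The proof has four parts.

*Local response of the plant.* Let $\Theta'$ be a slightly larger box on which the spectral radius in Assumption 1 stays below some $\rho_0<1$. Denote by $F_x,F_u,g_x,g_u$ the partial derivatives at $(x_e(\theta),\theta)$. By compactness, $\|F_x^k\|\le C\rho_0^k$ on $\Theta'$. Define
$$h_0(\theta)^\top=g_u,\qquad h_d(\theta)^\top=g_xF_x^{d-1}F_u\quad(d\ge1).$$
Then $|h_d|\le C\rho_0^d$. Differentiating the equilibrium equation gives $\sum_dh_d=\nabla f$.

Put $\rho=(1+\rho_0)/2$. There are $r>0$ and $C_1\ge1$ with the following property. If $\theta\in\Theta'$, $|x[k']-x_e(\theta)|\le r$, and $|\theta_a[j]-\theta|\le b\le r$ for $k'\le j<k$, then
$$|x[k]-x_e(\theta)|\le C_1\big(\rho^{k-k'}|x[k']-x_e(\theta)|+b\big).\tag{21}$$
If the input bound also holds at $j=k$, then
$$\Big|y[k]-f(\theta)-\sum_{d=0}^{k-k'}h_d(\theta)^\top(\theta_a[k-d]-\theta)\Big|\le C_1\big(\rho^{k-k'}+b^2\big).\tag{22}$$

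To see this, note that $\tilde x=x-x_e(\theta)$ obeys
$$\tilde x[j+1]=F_x\tilde x[j]+F_u(\theta_a[j]-\theta)+\mathcal O(|\tilde x[j]|^2+b^2).$$
The norm $|v|_\theta=\sup_{k\ge0}\rho_0^{-k}|F_x^kv|$ is uniformly equivalent to $|v|$. In this norm, $|\tilde x[j+1]|_\theta\le\rho|\tilde x[j]|_\theta+Cb$ while $\tilde x$ is small, and smallness persists if $r$ is small. This gives (21). Inserting (21) into the quadratic remainder and applying variation of constants gives (22).

*Boundedness during arbitrarily long outages.* Let $\Delta[j]=-(\varepsilon/a)M[j]y_a[j]$. For $k'<k$,
$$|\hat\theta[k]-\hat\theta[k']|\le C_*\frac\varepsilon a\Big(\max_{[k',k)}|y_a|+\operatorname{Var}_{[k',k)}y_a\Big),\tag{23}$$
where $\operatorname{Var}$ denotes total variation. Indeed, suppose that a coordinate of $\hat\theta$ is larger at $k$ than at $k'$. After the last instant at which it is at most its value at $k'$, its lower saturation is inactive. Its increase is therefore at most a sum of that coordinate of $\Delta$ over a subinterval. A decrease is treated symmetrically. Summation by parts and (12) then give (23).

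Let $r_0=r/(4C_1)$ and $\bar S=\max|S|$. We show by induction that, for small $a$ and small $\varepsilon/a^2$,
$$|x[k]-x_e(\hat\theta[k])|\le r/2,\qquad|\theta_a[k]-\hat\theta[k]|\le(\bar S+1)a.\tag{24}$$
This holds at $k=0$. Assume that it holds before time $k$. Then $|y|,|y_a|\le C$ before time $k$, so each step of $\hat\theta$ up to time $k$ is at most $C_*\varepsilon/a$.

Choose $D_0\ge1$ with $C_1\rho^{D_0}\le1/2$. Apply (21) with $k'=\max(0,k-D_0)$ and $\theta=\hat\theta[k']$. This gives
$$|x[k]-x_e(\hat\theta[k])|\le r/4+C_*(a+\varepsilon/a)\le r/2.$$

On $[\tau_a(k),k)$, the input $\theta_a$ has at most $c+1$ constant pieces, by Assumption 2. Each piece starts with the state within $r$ of the corresponding equilibrium. By (22) with $b=0$, the output converges geometrically on each piece. Its total variation on $[\tau_a(k),k)$ is therefore at most $C$.

On the same interval, $y_a$ shows at most $c$ older output samples and then, in order, samples from this interval. Hence its variation is also at most $C$. On $[\tau_s(k),k)$, the signal $y_a$ has at most $c+1$ constant pieces. Now (23) yields
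$$|\hat\theta[k]-\hat\theta[\tau_a(k)]|+|\hat\theta[k]-\hat\theta[\tau_s(k)]|\le C_*\varepsilon/a\le a.\tag{25}$$
This closes the induction and proves (25) for all $k$.

If $\gamma>1/4$, then (18)–(20) follow from the boundedness of $\hat\theta$ and $y$. We henceforth assume $\gamma\le1/4$.

*Motion over one window.* Given $a$, choose integers $D\ge1$ and $T\ge D/a^2$ with $\rho^D\le a^2$. The gain $\varepsilon$ is chosen after $T$. For $\mathcal W_i=[iT,(i+1)T)$, put
$$e_i=|\tilde\theta[iT]|,\qquad X_i=X(iT,(i+1)T),\qquad G_i=\sum_{\mathcal W_i}\lambda,\qquad K_i=\sum_{\mathcal W_i}\kappa=G_i+\frac p\nu X_i.$$
Then $T-X_i\le G_i\le T$ and $K_i\ge pT$.

Fix $i$, let $\theta=\hat\theta[iT]$, and define $\zeta$ on $\mathcal W_i$ by
$$y_a[k]=f(\theta)+a\sum_{d=0}^DS[\tau^{(d)}(k)]^\top h_d(\theta)+\zeta[k].$$
Suppose first that $\tau_s(k)\ge D$. By (25) and the bound on each step of $\hat\theta$, both $\hat\theta[j]$ and $\hat\theta[\tau_a(j)]$ lie within $C_*(T+D)\varepsilon/a\le a^2$ of $\theta$ for $\tau_s(k)-D\le j\le\tau_s(k)$. Applying (22) on this range gives $|\zeta[k]|\le C_*a^2$.

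On the set where $\tau_s(k)<D$, the signal $\zeta$ is bounded by $C_*$ and has at most $D$ constant pieces. Altogether,
$$\Big|\sum_{\mathcal W_i}M[k]\big(f(\theta)+\zeta[k]\big)\Big|\le C_*(a^2T+D)\le C_*a^2T.$$
Apply Lemma 1 for each $d\le D$. Since $\sum_d(1+d)^3|h_d|\le C$ and $\sum_{d>D}|h_d|\le Ca^2$, we obtain
$$\Big|\frac1a\sum_{\mathcal W_i}M[k]y_a[k]-G_i\nabla f(\theta)\Big|\le C\gamma K_i+C_*aT\le C\gamma K_i,\tag{26}$$
where the last step holds once $C_*a\le\gamma p$.

To handle the projection, let $v_k=\theta^*-\sum_{j=k}^{(i+1)T-1}\Delta[j]$ for $iT\le k\le(i+1)T$. These points lie in $\Theta$ for small $\varepsilon$. Nonexpansiveness of $\Pi_\Theta$ gives $|\hat\theta[k+1]-v_{k+1}|\le|\hat\theta[k]-v_k|$. Hence
$$e_{i+1}\le\Big|\theta-\theta^*+\sum_{\mathcal W_i}\Delta[k]\Big|\le|\theta-\theta^*-\varepsilon G_i\nabla f(\theta)|+C\varepsilon\gamma K_i.$$
Condition (2) implies $\nabla f(\theta^*)=0$, so $|\nabla f(\theta)|\le Ce_i$. Expanding the square and using (2), the first term on the right is at most $(1-\varepsilon\mu G_i+C\varepsilon^2T^2)e_i$. Take $\varepsilon T\le\min(\gamma p,1/\mu)$. Then, for a constant $C_2$ of the same type as $C$,
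$$e_{i+1}\le(1-\varepsilon\mu G_i)e_i+C_2\varepsilon\gamma\Big(G_i+\frac p\nu X_i\Big).\tag{27}$$

*Convergence.* Put $e_i'=e_i-2C_2\gamma/\mu$ and $b_i=(X_i-\nu T)/\nu$. Since $(p/\nu)X_i-G_i\le b_i$,
$$e_{i+1}'\le(1-\varepsilon\mu G_i)e_i'+C_2\varepsilon\gamma b_i.$$
Iterate up to index $N$. The multipliers $\prod_{i<t<N}(1-\varepsilon\mu G_t)$ of the $b_i$ lie in $[0,1]$ and are nondecreasing in $i$. Every tail sum $b_i+\dots+b_{N-1}$ is at most $\eta[NT]/\nu$. Summation by parts gives
$$e_N\le e^{-\varepsilon\mu(NT-X(0,NT))}e_0+\frac{2C_2\gamma}\mu+\frac{C_2\varepsilon\gamma\,\eta[NT]}\nu.$$
For $k\in\mathcal W_N$, we have $|\hat\theta[k]-\hat\theta[NT]|\le a^2\le\gamma$ and $\eta[NT]\le\eta[k]+\nu T$. The exponential factor changes by at most $\varepsilon\mu T\le\mu\gamma$ between $NT$ and $k$. This proves (18).

Next put $z_i=\max(e_i-C_2\gamma/\mu,0)$. By (27),
$$z_{i+1}\le\big(1-\varepsilon\mu(T-X_i)\big)z_i+C_2\varepsilon\gamma\frac p\nu X_i.$$
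Summing gives
$$\mu\sum_{i<N}(T-X_i)z_i\le\frac{z_0}\varepsilon+C_2\gamma\frac p\nu X(0,NT).$$
On $\mathcal W_i$ we have $|\tilde\theta|\le z_i+C\gamma$, and an incomplete last window contributes at most $CT\le C/\varepsilon$. This proves (20). Dividing by $k-X(0,k)$ gives $\bar e\le C\gamma$ under (6).

Finally, (22) with $k'=\max(0,k-D)$ and $\theta=\hat\theta[k']$ gives $|y[k]-f(\hat\theta[k])|\le C\rho^k+C_*a$. Choose $C_*a\le\gamma^2$ and use $|f(\hat\theta)-f(\theta^*)|\le C|\tilde\theta|^2$ to obtain (19). ∎

## IV. The Accuracy Limit for Arbitrary Dither Waveforms

### A. Plants, Dithers, and DoS Attack Model

Let $n=1$ and $\Theta=[-1,1]$. Consider the plants
$$x[k+1]=\theta_a[k],\qquad y[k]=\tfrac12\theta_a[k]^2+\beta\,(x[k]-\theta_a[k]).\tag{28}$$
They satisfy Assumption 1 with $f(\theta)=\theta^2/2$, $\theta^*=0$, and $\mu=1$. For $\beta=0$ the output is static. The attacks in this section are *synchronous*: there is one hold link in each direction, and both are blocked at the same instants.

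Call $(S,M)$ *admissible* if:

- both signals are finite sums of sinusoids on $\mathbb Z$, with arbitrary frequencies and phases, which includes all periodic sequences;
- $M$ has zero mean;
- $R(0)>0$, where $R(d)$ is the time average of $M[k]S[k-d]$.

The last two conditions say that the loop rejects a constant cost and has positive gain without attack. By rescaling $M$ and $\varepsilon$, we normalize $R(0)=1$.

A number $P$ is a *time scale* of the pair if at least one of the following holds:

(a) $P$ is a common integer period of $S$ and $M$;

(b) $\sum_{d=0}^DR(d)\le P$ for all $D\ge0$.

Condition (b) bounds the correlation time. Every admissible pair satisfies it for some finite $P\ge1$.

A *pattern* is a possibly random set $Z\subset\mathbb Z$ of delivery instants, unbounded in both directions. We use only patterns that are deterministic and periodic, or that have a shift-invariant law. Let $t_1(k)>t_2(k)$ be the last two points of $Z$ not exceeding $k$. Define $A$, $B$, and $V$ as the time averages of
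$$\mathbb E\{M[k]S[t_1(k)]\},\qquad\mathbb E\{M[k](S[t_1(k)]-S[t_2(k)])\},\qquad\mathbb E\{M[k]S[t_1(k)]^2\},\tag{29}$$
respectively.

These averages converge uniformly in the position of the averaging interval. For a periodic pattern, the sequences in (29) are finite sums of sinusoids. For a shift-invariant pattern, condition on the ages $k-t_1(k)$ and $k-t_2(k)$, whose law does not depend on $k$, and use dominated convergence. In that case,
$$A=\mathbb E\{R(k-t_1(k))\},\qquad B=A-\mathbb E\{R(k-t_2(k))\}.$$

The attack-free pattern $Z=\mathbb Z$ has $A=1$. Denote its other two averages by $B_\circ$ and $V_\circ$.

### B. Average Closed-Loop System

The attacker follows a pattern during a fraction $\nu$ of the time and leaves the links open otherwise. Set
$$\bar A=p+\nu A,\qquad\bar B=pB_\circ+\nu B,\qquad\bar V=pV_\circ+\nu V.$$
The resulting average system is
$$\hat\theta_{\rm av}[k+1]=\hat\theta_{\rm av}[k]-\varepsilon\Big(\bar A\,\hat\theta_{\rm av}[k]+\frac a2\bar V-\beta\bar B\Big).\tag{30}$$
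The next lemma derives this drift and transfers it to the actual loop.

We say that *accuracy $\delta$ is denied* on a plant (28) if there are a sign $z\in\{-1,1\}$, a synchronous attack satisfying (5) for some finite $\eta$, and $\varepsilon_0>0$ with the following property. For all $\varepsilon\in(0,\varepsilon_0)$, every solution with $z\hat\theta[0]\ge1/2$ and $|x[0]|\le1$ satisfies $z\hat\theta[k]\ge\delta$ for all $k$. The attack is thus a fixed sequence, independent of $\varepsilon$.

**Lemma 2.** *Let $(S,M)$ be admissible, $a>0$, $b\in\{0,1\}$, and $\delta\in(0,1/2)$. If some pattern satisfies $b|\bar B|>\delta\bar A$, then accuracy $\delta$ is denied on one of the plants (28) with $\beta=\pm b$.*

*Proof.* Choose $\delta'\in(\delta,1/2)$ and $\chi>0$ with $b|\bar B|-\delta'\bar A\ge4\chi$. Choose $z$ with $z\bar V\le0$, and then $\beta=\pm b$ with $z\beta\bar B=b|\bar B|$.

Divide time into windows of length $T$. In each window, deliver the first sample, follow $Z$ on the rest of the first $\lfloor\nu T\rfloor$ samples, and deliver all remaining samples. Every such attack satisfies (5) with $\eta=2T$. The first and last samples of each window are delivered, so the two latest delivery instants $t_1,t_2$ at any time depend only on the realization used in the current window.

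If $\hat\theta$ is frozen at $\theta$, then (28) gives
$$y_a[k]=\frac{\theta^2}2+a\Big(\theta S[t_1]+\frac a2S[t_1]^2-\beta(S[t_1]-S[t_2])\Big).$$
The only exception is the reading $y[0]$, which depends on $x[0]$. Since $M$ has bounded interval sums, this reading and the term $\theta^2/2$ each contribute a bounded amount to $\sum My_a$.

In the first part of a window, the two latest delivery instants agree with those of $Z$ unless $t_2(k)$ precedes the window. The probability of that event tends to zero with the distance from the start of the window. In the second part, they equal $k$ and $k-1$, except at one sample. Consequently, as $T\to\infty$, uniformly over windows,
$$\mathbb E\Big\{-\frac1a\sum M[k]y_a[k]\Big\}=T\Big(-\theta\bar A-\frac a2\bar V+\beta\bar B+o(1)\Big).$$
For a sufficiently large fixed $T$, each window therefore has a realization for which
$$-\frac za\sum M[k]y_a[k]\ge2\chi T$$
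at $\theta=z\delta'$, for all $|x[0]|\le1$. Fix these realizations as the attack.

The readings in a window are uniformly Lipschitz functions of the estimates in that window and at the preceding sample. Hence there is $\xi\in(0,1/4)$ such that the last sum remains at least $\chi T$ whenever those estimates lie within $2\xi$ of $z\delta'$.

Since $\hat\theta\in\Theta$, all signals are bounded, and $\hat\theta$ moves by $\mathcal O(\varepsilon)$ per sample. Take $\varepsilon$ so small that it moves by less than $\min(\xi,\delta'-\delta)$ in $T$ samples. If $z\hat\theta[iT]\in[\delta',\delta'+\xi]$, the projection is inactive in that window and $z\hat\theta$ increases across it. If $z\hat\theta[iT]>\delta'+\xi$, then $z\hat\theta[(i+1)T]>\delta'$. By induction, $z\hat\theta[iT]\ge\delta'$ for all $i$, and so $z\hat\theta[k]\ge\delta$ for all $k$. ∎

### C. Accuracy Analysis

The bias $B$ turns out to be the derivative of the gain $A$ with respect to the logarithm of the delivery rate. The gain must fall from one to nearly zero as that rate falls to about $1/P$, so the bias cannot be small at every rate.

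**Theorem 2.** *Let $(S,M)$ be admissible with time scale $P$. For every $\nu\in(0,1)$ and every $a>0$, accuracy*
$$\delta_0(P,\nu)=\frac{\ln(1/(1-\nu))}{4\ln(2P/(1-\nu))}\tag{31}$$
*is denied on at least one of the two plants (28) with $\beta=\pm1$.*

*Proof.* Write $\delta=\delta_0(P,\nu)$. Then $\delta<1/4$ and $(2P/p)^\delta=p^{-1/4}$. By Lemma 2, it suffices to find a pattern with $|\bar B|>\delta\bar A$.

Suppose that there is none. The pattern $Z=\mathbb Z$ gives $|B_\circ|\le\delta$. Every pattern then satisfies
$$\nu B\le\delta\,\Gamma,\qquad\text{where }\Gamma=2p+\nu A.\tag{32}$$

*Periodic dithers.* Assume (a). For $1\le m\le P$, let $Z_m$ be the union of $m$ residue classes modulo $P$, chosen uniformly at random. Denote its quantities by $A_m,B_m,\Gamma_m$. We have $A_P=1$. Also $A_1=P^{-1}\sum_{d=0}^{P-1}R(d)=0$, because $M$ has zero mean.

For $m\ge2$, deleting a uniformly chosen class from $Z_m$ produces $Z_{m-1}$. With probability $1/m$ the deleted class contains $t_1(k)$, and the latest delivery becomes $t_2(k)$. Otherwise the latest delivery is unchanged. Therefore
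$$A_m-A_{m-1}=B_m/m.$$
By (32), $\Gamma_{m-1}\ge(1-\delta/m)\Gamma_m$. Start from $\Gamma_P=1+p$ and use $1-\delta/m\ge(1-1/m)^\delta$. This gives
$$2p=\Gamma_1\ge P^{-\delta}(1+p)\ge p^{1/4}\cdot2p^{1/2}>2p,$$
a contradiction.

*Dithers with bounded correlation time.* Assume (b). Let $Z$ contain each integer independently with probability $u\in(0,1]$. The two ages equal $d$ with probabilities $u(1-u)^d$ and $du^2(1-u)^{d-1}$, respectively. Thus
$$A(u)=\sum_{d\ge0}u(1-u)^dR(d),\qquad B(u)=uA'(u).$$
Summation by parts and (b) give $A(u)\le uP$.

By (32), $u\Gamma'(u)\le\delta\Gamma(u)$, so $u^{-\delta}\Gamma(u)$ is nonincreasing. Take $u=p/(2P)$ and use $1+\nu/4\le e^{\nu/4}\le p^{-1/4}$. Then
$$1+p=\Gamma(1)\le u^{-\delta}\Gamma(u)\le p^{-1/4}\cdot2p\,(1+\nu/4)\le2p^{1/2}.$$
This is impossible for $p<1$. ∎

**Remark 1.** Fixed linear filters do not remove the limit. Suppose that $y_a$ passes through an exponentially stable time-invariant filter with impulse response $(\phi_j)$, and that the demodulated signal passes through another such filter with unit static gain. Window sums of the update signal then differ from those of $\tilde M[k]y_a[k]$, where $\tilde M[k]=\sum_j\phi_jM[k+j]$, by an amount bounded independently of $T$. The margin $\chi T$ in Lemma 2 absorbs this amount. Theorem 2 therefore applies whenever $(S,\tilde M)$ is admissible with time scale $P$.

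To combine the two theorems, fix a finite family of scalar-input plants satisfying Assumption 1 on $[-1,1]$ and containing (28) with $\beta=\pm1$. Define
$$\mathcal E(P,\nu)=\inf_{(S,M)}\ \limsup_{a\to0}\ \limsup_{\varepsilon\to0}\ \sup\ \bar e.$$
The infimum is over admissible pairs with a common period at most $P$. The supremum is over the plants in the family, the initial conditions with $x[0]=x_e(\hat\theta[0])$, and the channels satisfying Assumption 2 and (6).

**Corollary 1.** *There is a constant $C$, depending only on the family and on $c$, such that for all $\nu\in(0,1)$ and all $P\ge\lceil8/\nu\rceil^2$,*
$$\delta_0(P,\nu)\le\mathcal E(P,\nu)\le C\,\delta_0(P,\nu).$$

*Proof.* The lower bound follows from Theorem 2, since $\delta_0$ decreases with $P$.

For the upper bound, use (9) with the largest $J$ such that $L_{J-1}\le P$. This pair is admissible by (10). Since $2^J>P/L_0\ge P^{1/2}$, we have $\gamma\le2\ln(1/p)/\ln P$. Theorem 1 and the boundedness of $\Theta$ give $\bar e\le C\min(1,\gamma)$. The claim follows from $\min(1,s/t)\le2s/(s+t)$ for $s,t>0$ and from $\ln(2P/p)\le2\ln(P/p)$. ∎

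The same upper-bound argument applies to $n$ inputs when $P\ge\lceil8n/\nu\rceil^2$.

## V. Dither-Synchronized DoS Attacks on a Single Sinusoid

Let $S[k]=\sin(2\pi k/P)$ and $M=2S$, where $P$ is a multiple of eight. Define
$$\alpha_P=\frac2P\Big(\cot\frac\pi P-1\Big).$$
Since $s\cot s-s$ is decreasing on $(0,\pi/8]$, the number $\alpha_P$ increases from $\alpha_8=\sqrt2/4$ to $2/\pi$.

**Proposition 1.** *For this dither and every $a>0$:*

*(i) If $\nu>1/(1+\alpha_P)$, and in particular if $\nu=3/4$, every accuracy $\delta\in(0,1/2)$ is denied on the static plant $\beta=0$.*

*(ii) If $P\ge10/\sqrt\nu$, accuracy $\nu/2$ is denied on one of the plants $\beta=\pm1$.*

*Proof.* Take $Z=3P/8+(P/2)\mathbb Z$. The held dither alternates between $\pm1/\sqrt2$, so $B=2A$ and $V=0$. Moreover,
$$\sum_{k=3P/8}^{7P/8-1}\sin\frac{2\pi k}P=\frac{\cos(3\pi/4-\pi/P)}{\sin(\pi/P)}=-\frac{\cot(\pi/P)-1}{\sqrt2}.$$
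Both half-periods contribute equally to $A$, which gives $A=-\alpha_P$. Without attack, $B_\circ=1-\cos(2\pi/P)$ and $V_\circ=0$. Hence
$$\bar A=p-\nu\alpha_P,\qquad\bar B=p\Big(1-\cos\frac{2\pi}P\Big)-2\nu\alpha_P,\qquad\bar V=0.\tag{33}$$
In case (i), $\bar A<0$, and Lemma 2 applies with $b=0$. In case (ii), $|\bar B|\ge\nu/\sqrt2-2\pi^2/P^2>\nu/2$ and $\bar A\le1$, so it applies with $b=1$. ∎

The simplest instance has $P=8$ and deliveries at $k\equiv3\pmod4$. It satisfies (5) with $\nu=3/4$ and $\eta=1$. For a static quadratic map with Hessian $H>0$, the hold loop is periodic, and its average system is
$$\tilde\theta_{\rm av}[k+1]=\Big(1+\frac{\sqrt2}4\varepsilon H\Big)\tilde\theta_{\rm av}[k],$$
which is unstable. Averaging the two communication modes separately, as in [1], gives instead the factor $1-\sigma[k]\varepsilon H$. That procedure omits the correlation between the held value and the demodulator. Thus the conclusion of [1, Theorem 1] does not hold for every $\nu<1$ when the period is fixed and the gain is small. Theorem 1 recovers a convergence rate proportional to $1-\nu$ by changing the waveforms.

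## VI. Numerical Examples

The following values come from the closed-form expressions above, for the plants (28) with $\beta=\pm1$.

Take a sinusoid with $P=48$. Without attack, the equilibrium of (30) lies at distance $1-\cos(\pi/24)\approx0.009$ from the optimizer. Since $\alpha_{48}\approx0.594$, formula (33) shows that an attack fraction $\nu=0.1$ moves it to distance $|\bar B|/\bar A\approx0.13$. Slowing the sinusoid does not help, since this distance tends to about $0.15$ as $P\to\infty$.

Now let $\nu=1/2$ and require the accuracy $0.01$, which 48 samples per period provide without attack. By (31), every admissible periodic pair needs $4P\ge2^{25}$ in the small-gain regime. This is more than eight million samples per period.

## VII. Conclusion

For slowly adapting hold-based ESC with a scalar input and a sufficiently long dither period $P$, the best worst-case mean error on dynamic plants has order $\ln(1/(1-\nu))/\ln(P/(1-\nu))$. A multiscale dither attains this order for any number of inputs under Assumptions 1 and 2. It needs no acknowledgments and no bound on the outage length. Every attack fraction below one can therefore be tolerated to any accuracy, but the required period grows exponentially in the inverse accuracy.

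The constants in the two bounds are not matched. The lower bound concerns clock-driven linear demodulation with small gain, and it does not cover large gains or controllers that detect losses, such as those in [5]. Finding the least information about losses that restores a polynomial relation between period and accuracy is a natural next question.
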